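# Tight Bounds for Generalized Isotonic Median Regression with Sorted Breakpoint Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized isotonic median regression (GIMR) minimizes a sum of $n$ convex piecewise linear deviation functions plus linear penalties on increases and decreases between consecutive variables. Hochbaum and Lu solve it in $O(q\log n)$ time, where $q$ is the total number of breakpoints. We determine how far this bound can be lowered when the $i$th function is held in memory as a sorted array of its $q_i$ breakpoints and its slopes, and real arithmetic has unit cost. The answer is $\Theta(W)$, where $W=\sum_i\lceil\log_2(q_i+1)\rceil\le n\log_2(2q/n)$. The lower bound holds even for randomized algorithms that only report the sign of one fitted value. The matching algorithm is deterministic, allows arbitrary real slopes, and also works on a cycle. If only accesses to the arrays are counted, the bound is exact. For coercive deviation functions, on every graph and with any finite penalties, the deterministic worst-case number of accesses is precisely $W$.

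**Key words.** isotonic median regression, fused lasso, Markov random fields, lower bounds, sublinear algorithms, selection

**AMS subject classifications.** 90C27, 68Q17, 62G08

## 1. Introduction.

Isotonic regression and the fused lasso estimate a sequence of parameters by balancing fidelity to observations against a prior on neighboring values. Hochbaum and Lu [8] unified their piecewise linear versions in the problem

$$
\text{(GIMR)}\qquad \min_x\ \sum_{i=1}^n f_i(x_i)+\sum_{i=1}^{n-1}\Big(d_{i,i+1}(x_i-x_{i+1})_++d_{i+1,i}(x_{i+1}-x_i)_+\Big), \tag{1.1}
$$

with a box constraint on each variable. The separation coefficients $d$ are nonnegative. The deviation function $f_i$ is convex and piecewise linear, with breakpoints $a_{i,1}<\dots<a_{i,q_i}$ and slopes $w_{i,0}<\dots<w_{i,q_i}$, where $q_i\ge1$. Replacing the path by a directed graph $(V,E)$ gives the Markov random field problem

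$$
\text{(MRF)}\qquad \min_x\ \sum_{i\in V} f_i(x_i)+\sum_{(i,j)\in E}d_{i,j}(x_i-x_j)_+ . \tag{1.2}
$$

Let $q=\sum_i q_i$. The algorithm of [8] merges the $n$ lists of breakpoints and then updates a minimum cut once per breakpoint. Each stage takes $O(q\log n)$ time. Without separation terms, one would run $n$ independent binary searches, at a total cost of

$$
W=\sum_{i=1}^n c_i,\qquad c_i=\lceil\log_2(q_i+1)\rceil=\lfloor\log_2 q_i\rfloor+1 .
$$

We show that the separation terms raise this cost by at most a constant factor. Note that $n\le W\le q$. Concavity of the logarithm gives $W\le n\log_2(2q/n)$, which is tight within a factor of two when the $q_i$ are equal.

### 1.1. Special cases of GIMR.

Isotonic median regression (IMR) minimizes a weighted sum of absolute deviations from $q_i$ observations of each $x_i$, subject to $x_1\le\dots\le x_n$. Here $q$ may be far larger than $n$. The opposite case, $q=O(n)$, includes IMR with one observation per variable, the $\ell_1$ fused lasso, and the quantile fused lasso. Applications are surveyed in [8].

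### 1.2. Best earlier algorithms.

**Estimation on a path.** For $q=O(n)$, several algorithms solve GIMR or special cases of it in $O(n\log n)$ time [1, 8, 9, 14, 16]. Kolmogorov, Pock, and Rolinek [13] obtain $O(n\log\log n)$ by first computing the solution at a sparse set of nodes. After splitting variables, this gives $O(q\log\log q)$ in general. Their bound is questioned in [8] on the ground that the breakpoints must be sorted. Our results show that sorting is unnecessary. The bound $O(n\log q)$ for IMR, attributed in [8] to [9], assumes that all the lists have already been merged.

**Selection and allocation.** An element of prescribed rank in $n$ sorted arrays can be found in $O(n\log(2q/n))$ time by the method of Frederickson and Johnson [5], and in $O(W)$ time by that of Kaplan, Kozma, Zamir, and Zwick [11]. This is the case of GIMR in which all variables are forced to be equal and all slope increments are the same. Scaling algorithms for related allocation problems [6] have running times that depend on the amount of resource, which corresponds here to the size of the slopes. With arbitrary slopes, one unread breakpoint can outweigh all the others, so approximate ranks no longer justify discarding parts of the arrays. We know of no earlier $O(W)$ bound even for minimizing $\sum_i f_i(x)$ over one variable.

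### 1.3. Summary of results.

The arrays are assumed to be in random access memory. A *probe* reads one pair $(a_{i,j},w_{i,j})$. Section 2 gives the model and reduces box constraints to the case of coercive deviation functions, for which we prove the following.

1. For every graph, all finite coefficients $d$, and all lengths $q_i$, the deterministic worst-case number of probes needed to solve MRF is **exactly $W$**. Randomization saves at most $n+1$ probes (Theorems 4.1 and 5.1).
2. For IMR with all $q_i\ge2$, deciding the sign of the first fitted value with error probability $\delta<1/2$ takes at least $(1-2\delta)W-4n$ expected probes, and $\Omega(W)$ for fixed $\delta$ (Theorem 4.2).
3. On a path or a cycle, the whole solution can be computed deterministically in **$O(W)$ time** (Theorem 7.4).

The lower bounds are elementary. Most of the work lies in showing that they are attained.

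**Table 1.** *Comparison of complexities.*

| Problem | Earlier bounds | Here |
|---|---|---|
| GIMR, arrays in memory | $O(q\log n)$ [8], $O(q\log\log q)$ [13] | $\Theta(W)$ |
| GIMR, loading the input is charged | the same | $\Theta(q)$ |
| GIMR with $q=O(n)$ | $O(n\log n)$ [8], $O(n\log\log n)$ [13] | $\Theta(n)$ |

### 1.4. Overview.

Sections 2 and 3 give notation and known tools. Section 4 proves the lower bounds, and section 5 the matching bound on probes. The fast algorithm is built in two steps. Section 6 computes one coordinate in $O(W)$ time, and section 7 obtains all coordinates within the same bound. Section 8 concludes.

## 2. Notation and preliminaries.

Comparisons, additions, subtractions, and array accesses have unit cost. The output is a minimizer, and its objective value is not required. Unless stated otherwise, the coefficients $d$ are finite, there are no constraints, and

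$$
w_{i,0}<0<w_{i,q_i}\quad\text{for all } i. \tag{2.1}
$$

As in [8], a finite box is imposed by making its endpoints the outermost breakpoints, with outer slopes $-M$ and $M$, where $M>\max|w_{i,j}|+\sum d_{i,j}$. This needs two binary searches and an index offset per array, so it takes $O(W)$ time. It ensures (2.1) and raises each $c_i$ by at most one. The order constraints of IMR are imposed by taking $d_{i,i+1}>\sum_k\max_j|w_{k,j}|$.

Fix $A<B$ with all breakpoints in $(A,B)$. When we count probes, the graph, the coefficients $d$, the numbers $q_i$ and $w_{i,0}$, and $A,B$ are given for free.

The objective (1.2) is continuous, coercive, and submodular. Its minimizers therefore form a compact lattice, and we write $x^*$ for the coordinatewise least one. All minimizers lie in $[A,B]^n$, since projecting any other point onto this box improves it.

For nodes of the path we use interval notation, so $(i,j)=\{i+1,\dots,j-1\}$. The *weight* of a set of nodes is the sum of their $c_i$. Weights of intervals are written $c(i,j)$, $c(i,j]$, and $c[i,j]$. A *median* of a nonempty interval $(i,j)$ is a node $m$ in it with $c(i,m),\,c(m,j)\le c(i,j)/2$. A scan finds one.

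For $s<t$ and $u,v\in[A,B]$, fix $x_s=u$ and $x_t=v$ and minimize over the variables in $(s,t)$. The least solution of this subproblem, indexed by $[s,t]$, is denoted $X(s,t;u,v)$. Its entries lie in $[A,B]$. Each of the two boundary terms is a convex function of one free variable with one breakpoint, and we treat it as an extra array of length one. If $x=X(s,t;u,v)$ and $s\le i<j\le t$, then

$$
x|_{[i,j]}=X(i,j;x_i,x_j). \tag{2.2}
$$

Otherwise, substituting the right side into $x$ would give a better or a smaller solution.

## 3. Review of three known tools.

The first tool is Hochbaum's threshold theorem [7], stated for the least minimizer. For $g\in\mathbb R^V$, let $S(g)$ be the smallest minimizer of the submodular function

$$
C_g(S)=\sum_{i\in S}g_i+\sum_{(i,j)\in E:\ i\in S,\ j\notin S}d_{i,j}.
$$

Let $g(\alpha)$ be the vector of right derivatives of the deviation functions at $\alpha$, including any boundary terms.

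**Lemma 3.1.** *If $g\le g'$, then $S(g')\subseteq S(g)$. For every $\alpha$, we have $\{i:x_i^*>\alpha\}=S(g(\alpha))$. Using left derivatives gives $\{i:x_i^*\ge\alpha\}$ instead.*

*Proof.* For $S=S(g)$ and $S'=S(g')$,

$$
C_{g'}(S\cap S')-C_{g'}(S')\le C_g(S\cap S')-C_g(S')\le C_g(S)-C_g(S\cup S')\le0,
$$

so $S'\subseteq S$. Up to a constant, the objective at $x\in[A,B]^n$ is $\int_A^B C_{g(\alpha)}(\{i:x_i>\alpha\})\,d\alpha$. The sets $S(g(\alpha))$ form a right-continuous step function decreasing from $V$ to $\emptyset$, so they are the strict upper level sets of a vector. This vector minimizes the integrand everywhere. Any other optimum minimizes it almost everywhere and is therefore at least as large. For the last statement, use a level just below $\alpha$. ∎

On a path, a forward and a backward dynamic programming pass give the minimum of $C_g$ with each node forced in or out, and hence $S(g)$. The derivatives cost one binary search per array. Thus all entries of $X(s,t;u,v)$ can be compared with a given number in $O(1+c(s,t))$ time. We call this a *threshold test*.

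The second tool comes from the dynamic programs of [10, 13]. A *clip map* is the projection of $\mathbb R$ onto a nonempty closed interval. Such a map $\pi$ is nondecreasing and satisfies

$$
\pi(\alpha)<\pi(\beta)\ \Longrightarrow\ \alpha\le\pi(\alpha)<\pi(\beta)\le\beta. \tag{3.1}
$$

**Lemma 3.2.** *Let $x=X(s,t;u,v)$. There are clip maps $\pi_i$, independent of $t$ and $v$, with $x_i=\pi_i(x_{i+1})$ for $s\le i<t$. There are also clip maps $\sigma_i$, independent of $s$ and $u$, with $x_i=\sigma_i(x_{i-1})$ for $s<i\le t$.*

*Proof.* Take $\pi_s\equiv u$. For $i>s$, let $F_i(\alpha)$ be the minimum cost of the terms within $[s,i]$ when $x_s=u$ and $x_i=\alpha$. This function is convex and coercive. The value $x_i$ is the least minimizer of

$$
F_i(\alpha)+d_{i,i+1}(\alpha-x_{i+1})_++d_{i+1,i}(x_{i+1}-\alpha)_+ .
$$

Taking right derivatives shows that it is the projection of $x_{i+1}$ onto the interval with endpoints $\inf\{\alpha:F_i'(\alpha)\ge-d_{i,i+1}\}$ and $\inf\{\alpha:F_i'(\alpha)\ge d_{i+1,i}\}$. The second statement is symmetric. ∎

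The third tool is Frederickson's selection algorithm.

**Theorem 3.3** ([4]; see also [11, Theorem 3.3]). *Suppose a heap-ordered binary tree is given by its root, and the children of an item can be generated in constant time. Then its $\tau$ smallest items, or all items if there are fewer, can be found deterministically in $O(\tau)$ time.*

## 4. Lower bounds.

**Theorem 4.1.** *Fix any graph, finite coefficients $d\ge0$, and lengths $q_i$. Every deterministic algorithm for MRF makes at least $W$ probes on some instance satisfying (2.1). A randomized algorithm that is correct with probability at least $1/2$ makes at least $W-n-1$ probes in the worst case.*

*Proof.* Let $M>\sum d_{i,j}$, $A=0$, and $B=q+1$. For hidden indices $h_i\in\{1,\dots,q_i\}$, set

$$
a_{i,j}=j,\qquad w_{i,j}=\begin{cases}M(j-q_i),&j<h_i,\\ Mj,&j\ge h_i.\end{cases}
$$

All slopes have absolute value at least $M$, so the unique optimum is $x_i=a_{i,h_i}$.

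An adversary keeps, for each $i$, an interval of unprobed candidates for $h_i$. When one of $N\ge2$ candidates is probed, it keeps the larger side, which has at least $\lfloor N/2\rfloor$ members, and answers accordingly. When the last candidate is probed, that candidate becomes $h_i$.

If the algorithm stops after fewer than $W$ probes, some array $i$ has received at most $\lfloor\log_2q_i\rfloor$ probes and still has an unprobed candidate. Make it $h_i$. Increasing $a_{i,h_i}$ by $1/2$ then changes the optimum without changing any answer.

For the randomized bound, choose the $h_i$ independently and uniformly, and fix the random choices of the algorithm. Each probe has at most two possible answers, so $\tau$ probes allow at most $2^\tau$ outputs. Success with probability $1/2$ requires $2^\tau\ge\frac12\prod_iq_i\ge2^{W-n-1}$. ∎

The next construction shows that one bit of one coordinate can be essentially as hard as the whole solution.

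**Theorem 4.2.** *Let all $q_i\ge2$, let $0\le\delta<1/2$, and put $\gamma=1-2\delta$. Suppose an algorithm finds the sign of $x_1^*$ in IMR with error probability at most $\delta$ on every instance. Then on some instance its expected number of probes is at least $\max\{\gamma W-4n,\ \gamma n\}$.*

*Proof.* Choose $h_i$ independently and uniformly from $\{1,\dots,q_i-1\}$, and set

$$
a_{i,j}=\begin{cases}j-q_i,&j\le h_i,\\ j,&j>h_i,\end{cases}
\qquad
w_{i,j}=\begin{cases}j-q_i,&j<h_i,\\ \epsilon_i,&j=h_i,\\ j,&j>h_i,\end{cases}
$$

with $|\epsilon_i|<1$. Take $B=-A=q+1$. The outer slopes of $f_i$ are opposite, so $f_i$ is a positively weighted sum of absolute deviations, up to a constant. Its slope on $[-1,1]$ is $\epsilon_i$.

In the *base instance*, $\epsilon_1=-1/3$ and all other $\epsilon_i$ are zero. Every optimum has $x_1\ge1$, since otherwise replacing each $x_j$ by $\max\{x_j,1\}$ is a feasible improvement.

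Now increase one $\epsilon_i$ by $2/3$, so that $\epsilon_1+\dots+\epsilon_i=1/3$. Every optimum has $x_1\le-1$, since otherwise decreasing $x_1,\dots,x_i$ by a small common amount is a feasible improvement.

The two instances differ only in entry $h_i$ of array $i$. On the base instance, the algorithm must therefore probe that entry with probability at least $\gamma$.

Fix the random choices and all $h_j$ with $j\ne i$. A probe of array $i$ that misses $h_i$ has at most two possible answers. Hence at most $2^\tau-1$ values of $h_i$ are hit within the first $\tau$ probes of this array. The number $P_i$ of probes of array $i$ on the random base instance thus satisfies

$$
\Pr(P_i>\tau)\ge\gamma-\frac{2^\tau-1}{q_i-1}.
$$

Taking $\tau=0$ gives $\mathbb E P_i\ge\gamma$. Summing over $0\le\tau<c_i$ and using $2^{c_i}\le2q_i\le4(q_i-1)$ gives $\mathbb E P_i\ge\gamma c_i-4$. Now sum over $i$. ∎

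## 5. A matching probe bound on every graph.

We run one binary search per variable. A single search need not be able to take its next step, because its variable depends on unread parts of other arrays. We show that at least one of the $n$ searches always can. The comparisons of minimizers below are lattice arguments in the manner of Topkis [15].

**Theorem 5.1.** *Let $\Psi$ be a known continuous, convex, submodular function on $[A,B]^n$. The least minimizer $x^*$ of $F(x)=\Psi(x)+\sum_if_i(x_i)$ on this box can be found deterministically with at most $c_i$ probes of array $i$, for every $i$. In particular, the deterministic probe complexity of MRF under (2.1) is exactly $W$.*

*Proof.* Put $a_{i,0}=A$ and $a_{i,q_i+1}=B$. We maintain indices $b_i<b_i'$, initially $0$ and $q_i+1$, such that $x^*$ lies in

$$
D=\prod_i[a_{i,b_i},a_{i,b_i'}].
$$

Let $I=\{i:b_i'-b_i\ge2\}$. For $i\in I$, probe entry $j_i=\lfloor(b_i+b_i')/2\rfloor$ unless it has already been read, and put $\mu_i=a_{i,j_i}$ and $s_i=w_{i,j_i}$. For $i\notin I$, the function $f_i$ is affine on its interval, with the known slope $s_i=w_{i,b_i}$.

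The function $G(x)=\Psi(x)+\sum_is_ix_i$ is now known. On $D$,

$$
F(x)=G(x)+\sum_{i\in I}\phi_i(x_i)+\text{constant},
$$

where $\phi_i(\alpha)=f_i(\alpha)-s_i\alpha$ is nonincreasing to the left of $\mu_i$ and nondecreasing to the right. If $I$ is empty, return the least minimizer of $G$ on $D$.

Otherwise let $y$ and $z$ be the least minimizers of $G$ on

$$
D^+=\{x\in D:x_i\ge\mu_i\ \forall i\in I\}\quad\text{and}\quad D^-=\{x\in D:x_i\le\mu_i\ \forall i\in I\},
$$

respectively. We claim that $z\le x^*\le y$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

Since $x^*\vee y\in D^+$, we have $G(x^*\vee y)\ge G(y)$, and submodularity gives $G(x^*\wedge y)\le G(x^*)$. Also $\phi_i(x_i^*\wedge y_i)\le\phi_i(x_i^*)$, because $y_i\ge\mu_i$. Thus $x^*\wedge y$ minimizes $F$, and so $x^*\le y$.

Similarly, $\phi_i(x_i^*\vee z_i)\le\phi_i(x_i^*)$. As $F(x^*\vee z)\ge F(x^*)$, it follows that $G(x^*\vee z)\ge G(x^*)$. Submodularity gives $G(x^*\wedge z)\le G(z)$. Since $x^*\wedge z\in D^-$, we get $z\le x^*$.

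Suppose that $z_i<\mu_i<y_i$ for all $i\in I$. Then $y$ and $z$ are local minimizers of $G$ on $D$, and by convexity they are global minimizers. For small $\eta>0$, the point $y+\eta(z-y)$ is a minimizer in $D^+$ that is below $y$ and different from it. This contradicts the choice of $y$.

Hence some $i\in I$ has $y_i=\mu_i$ or $z_i=\mu_i$. Set $b_i':=j_i$ in the first case and $b_i:=j_i$ otherwise. This keeps $x^*$ in $D$ and lowers $\lceil\log_2(b_i'-b_i)\rceil$ by at least one. Array $i$ is therefore probed at most $c_i$ times. Theorem 4.1 gives the last assertion. ∎

This procedure solves two optimization problems per step. The next two sections bring the total time down to $O(W)$ on paths and cycles.

## 6. Computing one coordinate.

### 6.1. Searching with a monotone predicate of ranks.

Consider nonempty sorted arrays $e_{i,1}<\dots<e_{i,m_i}$. Break ties between arrays by array number, so that all keys are distinct. Let $\rho_i(\alpha)$ be the number of keys of array $i$ that are at most $\alpha$.

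Let $\Phi$ be a $\{0,1\}$-valued function on $\prod_i\{0,\dots,m_i\}$ that is nondecreasing in each argument, with $\Phi(0)=0$ and $\Phi(m)=1$. We seek the smallest key $\xi$ with $\Phi(\rho(\xi))=1$.

We may discard a suffix of an array whose keys exceed $\xi$. We may also discard a prefix whose keys are below $\xi$, adding its length as an offset to that argument of $\Phi$. The rank vectors at $\xi$ and just below $\xi$ are unchanged, so the result is an instance of the same kind with the same answer. When an array becomes empty, its argument is fixed.

**Theorem 6.1.** *Suppose that an argument of $\Phi$ can be fixed in constant time, and that $\Phi$ can be evaluated in $O(k)$ time when $k$ arguments remain free. Then $\xi$ can be found deterministically in $O(H)$ time, where $H=\sum_i\lceil\log_2(m_i+1)\rceil$.*

The obvious way to compare $\xi$ with a pivot $\alpha$ is to locate $\alpha$ in every array, but this alone takes $\Theta(H)$ time. We carry out only part of these binary searches, and show that a constant fraction of the effort also advances the searches for $\xi$. Taking steps before they are known to be useful is in the spirit of tentative prune-and-search [12].

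Suppose that $k\ge2$ arrays are nonempty, and number them $1,\dots,k$. Put $e_{i,0}=-\infty$ and $e_{i,m_i+1}=+\infty$. A *bracket* of array $i$ is a pair of indices $b<b'$. Its *left key* is $e_{i,b}$, its *right key* is $e_{i,b'}$, and its *height* is $\lceil\log_2(b'-b)\rceil$. It is *open* if $b'-b\ge2$. If $e_{i,b}<\xi<e_{i,b'}$, we may *narrow* the array to the keys strictly inside the bracket. The contribution of the array to $H$ then becomes the height of the bracket.

Binary search for $\alpha$ gives a sequence of brackets in each array, all satisfying $e_{i,b}\le\alpha<e_{i,b'}$. It starts with $(0,m_i+1)$, splits each open bracket at $\lfloor(b+b')/2\rfloor$, and ends with a bracket that is not open. Each step lowers the height by at least one.

Among the open brackets of all $k$ sequences, let $\mathcal R_\tau$ consist of the $\tau$ with the largest right keys, and $\mathcal L_\tau$ of the $\tau$ with the smallest left keys. Take all of them if there are fewer than $\tau$. Ties go to the bracket that is earlier in its sequence, and then to the smaller array number. Both sets meet every sequence in a prefix.

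To compute these sets, make each open bracket the parent of its successor, if that is open. Also make the first bracket of array $i$ the parent of the first bracket of array $i+1$. The resulting binary tree is heap-ordered for both orders, and children can be generated in constant time. Theorem 3.3 finds both sets in $O(\tau)$ time.

Define two vectors as follows:

- $\overline\rho_i=b'-1$, where $(b,b')$ is the first bracket of sequence $i$ outside $\mathcal R_\tau$;
- $\underline\rho_i=b$, where $(b,b')$ is the first bracket of sequence $i$ outside $\mathcal L_\tau$.

Then $\underline\rho\le\rho(\alpha)\le\overline\rho$. If $\Phi(\overline\rho)=0$, then $\xi>\alpha$. If $\Phi(\underline\rho)=1$, then $\xi\le\alpha$. In either case we say that *trial $\tau$ succeeds*. A trial that selects all open brackets succeeds, because both vectors then equal $\rho(\alpha)$.

**Lemma 6.2.** *If trial $\tau$ fails, then all right keys in $\mathcal R_\tau$ exceed $\xi$, and all left keys in $\mathcal L_\tau$ are below $\xi$.*

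*Proof.* Let $\theta>\alpha$ be the smallest right key in $\mathcal R_\tau$, and let $(b,b')$ be the bracket defining $\overline\rho_i$. If it is open, then $e_{i,b'-1}<e_{i,b'}\le\theta$. Otherwise $e_{i,b'-1}=e_{i,b}\le\alpha<\theta$. Thus $\overline\rho$ counts only keys below $\theta$. If $\theta\le\xi$, then $\Phi(\overline\rho)=0$ and the trial succeeds.

Let $\theta'\le\alpha$ be the largest left key in $\mathcal L_\tau$, and let $(b,b')$ be the bracket defining $\underline\rho_i$. If it is open, then $e_{i,b+1}>e_{i,b}\ge\theta'$. Otherwise $e_{i,b+1}=e_{i,b'}>\alpha\ge\theta'$. Thus $\underline\rho$ counts every key that is at most $\theta'$. If $\theta'\ge\xi$, then $\Phi(\underline\rho)=1$ and the trial succeeds. ∎

*Proof of Theorem 6.1.* We proceed in rounds while $k\ge2$. Let $\alpha$ be the $\lceil k/2\rceil$th smallest of the middle keys $e_{i,\lfloor(m_i+1)/2\rfloor}$, found in $O(k)$ time [3]. Run trials $2k,4k,8k,\dots$ until one, say trial $\tau$, succeeds. This takes $O(\tau)$ time in total.

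*Case 1: $\tau=2k$.* If $\xi>\alpha$, narrow each array whose middle key is at most $\alpha$ to its second bracket. If $\xi\le\alpha$, do so for each array whose middle key exceeds $\alpha$. Then $H$ falls by at least $\lfloor k/2\rfloor\ge\tau/6$.

*Case 2: $\tau\ge4k$.* Trial $\tau/2$ failed, so both of its sets have exactly $\tau/2$ brackets. Use $\mathcal R_{\tau/2}$ if $\xi>\alpha$, and $\mathcal L_{\tau/2}$ if $\xi\le\alpha$. By Lemma 6.2, $\xi$ lies strictly between the two keys of every bracket in the chosen set. Narrow each array to its last bracket in that set. An array with $h$ such brackets loses at least $h-1$ in height, so $H$ falls by at least $\tau/2-k\ge\tau/4$.

The cost of each round is therefore at most a constant times the decrease in $H$. The key $\xi$ is never discarded. When one array remains, ordinary binary search finds it. ∎

For example, Theorem 6.1 finds a weighted median of sorted arrays in $O(H)$ time, for arbitrary positive weights given by their prefix sums.

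### 6.2. Application to paths and cycles.

**Corollary 6.3.** *Any one free coordinate of $X(s,t;u,v)$ can be computed in $O(c(s,t))$ time. Any one coordinate of $x^*$ on a cycle can be computed in $O(W)$ time.*

*Proof.* Let $p$ be the node in question. Take the breakpoints as keys, including those of the boundary terms. A rank vector selects one slope from each array and so determines a vector $g$. Define $\Phi=1$ when $p\notin S(g)$. By Lemma 3.1 and (2.1), this predicate is monotone, it has the required extreme values, and the numerical value of $\xi$ is the desired coordinate.

Close the path of free nodes into a cycle by an edge with zero coefficients. Let states $1$ and $0$ mean inside and outside $S$. To an array with selected slope $w$, and to an edge traversed from $i$ to $j$, assign respectively the matrices

$$
\begin{pmatrix}0&\infty\\ \infty&w\end{pmatrix},
\qquad
\begin{pmatrix}0&d_{j,i}\\ d_{i,j}&0\end{pmatrix}.
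$$

Let $P$ be their $(\min,+)$ product around the cycle, starting at $p$. Then $P_{00}$ and $P_{11}$ are the minima of $C_g$ with $p$ outside and inside $S$. Hence $\Phi=1$ exactly when $P_{00}\le P_{11}$.

Keep the factors in a linked list, and multiply adjacent fixed factors together. When an array becomes empty its factor becomes fixed, and the list is updated in constant time. With $k$ nonempty arrays there are at most $2k+1$ factors. Theorem 6.1 now applies. ∎

## 7. Extending from one coordinate to all coordinates.

Recursive use of Corollary 6.3 at middle nodes would take $O(W\log n)$ time. To remove the logarithm, we determine a constant fraction of the solution, by weight, in $O(W)$ time. As in [13], we compute values at selected nodes and defer the intervals between them. Here the nodes are selected adaptively by a sweep, whose stack resembles that of the pool adjacent violators method [2].

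Renumber a nonempty subproblem so that its solution is $x=X(0,n+1;u,v)$. Put $c_0=c_{n+1}=0$, and let $W$ be its weight. A *checkpoint* is a node whose value is stored. A *gap* is the open interval between consecutive checkpoints. We call a vector monotone *across* a gap if it is monotone on the gap together with its two endpoints.

**Theorem 7.1.** *In $O(W)$ time one can find checkpoints, including $0$ and $n+1$, with their values in $x$, such that at least half of the weight lies in checkpoints or in gaps across which $x$ is nonincreasing.*

### 7.1. Moving the right boundary.

Put $v_r=B$ for $r\le n$ and $v_{n+1}=v$, and define

$$
U^r=X(0,r;u,v_r).
$$

We call $r$ the *frontier*. The sweep moves it from $1$ to $n+1$, ending with $U^{n+1}=x$. In the next two lemmas, $1\le r<r'\le n+1$, $U=U^r$, and $z=U^{r'}$.

**Lemma 7.2.**

(a) *There is an $\ell\in[1,r]$ such that $z_i=U_i$ for $i<\ell$ and $z_i<U_i$ for $\ell\le i<r$. On $[\ell,r]$, the vector $z$ is nonincreasing and $U$ is nondecreasing.*

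(b) *If $i<r$ and $U_i\ge U_{i+1}$, then $z_i\ge z_{i+1}$.*

*Proof.* Both vectors are generated from right to left by the same maps $\pi_i$ of Lemma 3.2, and $z_r\le B=U_r$. Hence $z\le U$ on $[0,r]$, and equality at a node implies equality at all earlier nodes. Since $z_0=U_0$, this gives $\ell$. For $\ell\le i<r$, (3.1) yields

$$
z_{i+1}\le z_i<U_i\le U_{i+1},
$$

which proves (a). If $z_i<z_{i+1}$ with $i<r$, then $i<\ell$, so $U_i=z_i<z_{i+1}\le U_{i+1}$. This proves (b). ∎

We need to bound how far left the change extends without reading the whole prefix. The following local test suffices.

**Lemma 7.3.** *Let $0<p<r$, $\beta=U_p$, and $y=X(p,r';\beta,v_{r'})$. Given $\beta$, the condition*

$$
y_i\le\beta\le U_i\quad\text{for all } i\in[p,r] \tag{7.1}
$$

*can be checked in $O(c(p,r'))$ time. If it holds, then $z$ is nonincreasing on $[p,r]$. If it fails, then $z_p=U_p$.*

*Proof.* By (2.2), two threshold tests at $\beta$ decide (7.1). On $[p,r']$, the vectors $z$ and $y$ are generated from left to right by the same maps $\sigma_i$. Since $z_p\le\beta=y_p$, we have $z\le y$ there.

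Suppose that (7.1) holds and that $z_i<z_{i+1}$ for some $p\le i<r$. Then $i<\ell$, so $z_i=U_i\ge\beta\ge y_{i+1}\ge z_{i+1}$, a contradiction.

It remains to show that $z_p<U_p$ implies (7.1). In this case $p\ge\ell$, so Lemma 7.2(a) gives $z_i<\beta\le U_i$ for all $i\in[p,r]$. If $y_i=z_i$, then $y_i\le\beta$. If $y_i>z_i$ and $i>p$, then (3.1) gives $z_{i-1}\le z_i<y_i\le y_{i-1}$. Repeating this step back to $p$ shows that $y_i\le y_p=\beta$. ∎

### 7.2. The sweep.

The checkpoints are kept on a stack in increasing order. They include $0$ and the frontier $r$, and they store their values in $U^r$. We maintain the invariant

$$
c(i,j)\le c[j,r]\quad\text{for consecutive checkpoints } i<j. \tag{7.2}
$$

Whenever the sweep must look far back, it also moves far ahead. The new nodes pay for the work, and the old nodes supply a monotone interval of comparable weight.

**Sweep**

1. Set $r:=1$, with checkpoints $0$ and $1$ storing $u$ and $B$.
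2. While $r\le n$, perform the following *phase*.
   - (a) Set $p:=r$. Repeat the following three assignments until $p=0$ or (7.1) fails:
     - $\kappa:=c[p,r]$;
     - $r':=$ the largest index in $(r,n+1]$ with $c(r,r')\le\kappa$;
     - $p:=$ the smallest checkpoint with $c(p,r]\le4\kappa$.
   - (b) For $U=U^r$ and $z=U^{r'}$, compute $z_r$, the index $\ell$ of Lemma 7.2, and $z_\ell$.
   - (c) Set $m_0:=\ell$. While $(m_h,r')$ is nonempty, let $m_{h+1}$ be its median and compute $z_{m_{h+1}}$.
   - (d) Replace the checkpoints in $[\ell,r]$ by $r$, $r'$, and the nodes $m_0,m_1,\dots$, with their values in $z$. Set $r:=r'$.

*Proof of Theorem 7.1.* The invariant holds initially. Assume that it holds at the start of a phase.

*Step (a).* If $p^-$ is the checkpoint preceding a checkpoint $p>0$, then (7.2) gives

$$
c(p^-,r]\le2c[p,r]. \tag{7.3}
$$

Hence $p$ strictly decreases in every iteration. If the new $p$ is positive, its minimality and (7.3) give $4\kappa<c(p^-,r]\le2c[p,r]$. So $\kappa$ more than doubles from one iteration to the next.

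The two scans take $O(\kappa)$ time. So does the test, since $c(p,r')\le5\kappa$. Step (a) therefore takes $O(\kappa)$ time, where from now on $\kappa$ denotes the last value in the phase. At its end $z_p=U_p$, either because $p=0$ or by Lemma 7.3. Thus $p<\ell$.

*Step (b).* The boundary values of $z$ on $[p,r']$ are known, so Corollary 6.3 gives $z_r$ in $O(\kappa)$ time. To find $\ell$, maintain nodes $i<\ell\le j$ at which both $U$ and $z$ are known, starting with $i=p$ and $j=r$. While $(i,j)$ is nonempty, compute $U_m$ and $z_m$ at its median $m$, using (2.2) and Corollary 6.3. Set $i:=m$ if the two values are equal, and $j:=m$ otherwise. At the end $j=\ell$. The weight $c(i,j)$ at least halves each time, so the total cost is $O(\kappa)$.

*Steps (c) and (d).* The weights $c(m_h,r')$ also at least halve each time, so these steps take $O(\kappa)$ time. The values stored to the left of $\ell$ remain correct by Lemma 7.2(a). By the choice of medians, $c(m_h,m_{h+1})\le c[m_{h+1},r']$. Subdividing a gap or advancing the frontier cannot violate (7.2). Every new gap is part of an old gap or of some $(m_h,m_{h+1})$, so the invariant is restored.

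*Total time.* If $r'\le n$, the maximality of $r'$ gives $\kappa<c(r,r']$. The intervals $(r,r']$ of different phases are disjoint. In the one phase with $r'=n+1$, we have $\kappa\le W$. The sweep thus takes $O(W)$ time.

*Weight covered.* Call a node *good* if it is a checkpoint, or if it lies in a gap across which the current vector is nonincreasing.

A good node stays good. After a phase, all of $[\ell,r]$ is good, since both ends are checkpoints and $z$ is nonincreasing between them. To the left of $\ell$, checkpoints survive, gaps can only shrink, and Lemma 7.2(b) preserves monotonicity.

Let $\bar p$ be the value of $p$ at the start of the last iteration of step (a), so that $\kappa=c[\bar p,r]$. We claim that all of $[\bar p,r]$ is good after the phase. This has just been shown if $\bar p\ge\ell$. Otherwise $\bar p<r$, so (7.1) held for $\bar p$ in the previous iteration, with some frontier $r''\le r'$. By Lemmas 7.3 and 7.2(b), $U^{r'}$ is nonincreasing on $[\bar p,r]$. Both ends are still checkpoints, which proves the claim.

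Every frontier is good, so each node that is not good at the end lies in the interval $(r,r')$ of some phase. To each phase whose interval contains such a node, assign the maximal interval $J$ of finally good nodes that contains its $r$. Distinct phases receive distinct intervals $J$, because a node that is not good lies between their values of $r$. By the claim,

$$
c(r,r')\le\kappa=c[\bar p,r]\le\text{weight of } J .
$$

Summing shows that the good nodes carry at least half of the weight. ∎

### 7.3. The complete algorithm.

**Solve$(s,t;u,v)$**

1. If $(s,t)$ is empty, return.
2. Perform a threshold test at $u$. If all free variables equal $u$, record this and return.
3. Run Sweep on the subproblem.
4. On each resulting nonempty gap, run Sweep with the order of the nodes reversed.
5. Record the values of the checkpoints from steps 3 and 4, and call Solve on each gap between them.

**Theorem 7.4.** *In the model of section 2, GIMR and its analogue on a cycle can be solved deterministically in $O(W)$ time, and hence in $O(n\log(2q/n))$ time. The bound $O(W)$ is optimal for all lengths $q_1,\dots,q_n$, even among randomized algorithms.*

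*Proof.* For a path, attach nodes $0$ and $n+1$ by edges with zero coefficients, and call Solve$(0,n+1;B,B)$. Correctness follows from (2.2).

Consider a call of weight $W'$ that reaches step 3. Apart from recursion it takes $O(W')$ time. After step 3, weight at least $W'/2$ lies in checkpoints or in gaps across which the solution is nonincreasing. In each such gap, step 4 places at least half of the weight in checkpoints or in subgaps across which the solution is also nondecreasing. The solution is constant across those subgaps, so their calls stop by step 2.

Thus the recursive calls that reach step 3 have total weight at most $3W'/4$, and the others cost $O(W')$ together. The total time is $O\big(W\sum_{h\ge0}(3/4)^h\big)=O(W)$.

On a cycle, compute $x_1^*$ by Corollary 6.3. Then solve the path formed by the other nodes, with both boundary values equal to $x_1^*$.

The lower bound follows from Theorem 4.1 and the need to output $n$ numbers. ∎

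**Corollary 7.5.** *GIMR with $q=O(n)$ can be solved in $O(n)$ time. If each $f_i$ is instead given as an unsorted sum of $q_i$ positively weighted absolute deviations, or quantile deviations with level in $(0,1)$, the problem can be solved in $O(q)$ time.*

*Proof.* The first statement follows from $W\le q$. For the second, replace node $i$ by $q_i$ consecutive copies, each carrying one term. Join the copies by coefficients in both directions that exceed the sum of all absolute slopes. If adjacent copies differed, shifting all later variables slightly to reduce the difference would improve the objective. So the copies agree in every optimum. The new instance has weight $O(q)$. ∎

*Remark 7.6.* Computing all the clip maps of Lemma 3.2 requires $\Omega(n\log n)$ comparisons [13, Proposition 3]. This does not conflict with Corollary 7.5, because those maps appear only in our analysis.

## 8. Concluding remarks.

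For functions stored as sorted arrays, the $O(q\log n)$ bound of [8] can be lowered to $\Theta\big(\sum_i\log(q_i+1)\big)$ and no further. On a path or a cycle, the coupled problem takes the same time, up to a constant factor, as minimizing its deviation functions separately. On every graph it takes exactly the same worst-case number of probes. The results are theoretical, and we have not implemented the algorithm.

We leave open whether $O(W)$ time is attainable on trees. By Theorem 5.1, a larger lower bound for trees, or for any other class of graphs, cannot come from counting probes.
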